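# A Short Proof of Second-Order Tracking with Warm-Start for Strongly Regular Multiperiod AC Optimal Power Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kim and Anitescu follow a moving horizon of multiperiod AC optimal power flow problems with a warm-start and one truncated quadratic program (QP) per horizon, and they bound the tracking error by the square of the parameter change. We give a short, self-contained proof of this bound. Like theirs, the statement is local. It assumes Lipschitz second derivatives, a branch of strongly regular solutions with common constants, a start near that branch, small changes in the last period's load and generator bounds, and local QP solutions with second-order residuals. We show that two maps, one for the exact problem and one for the QP, send a single ball of first-order radius into concentric balls of second-order radius. Existence, local uniqueness, and the error bound then follow together from the contraction principle.**

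***Index Terms*—multiperiod AC OPFs, moving horizon, generalized equations, strong regularity, tracking error**

## I. Introduction

A multiperiod AC optimal power flow (ACOPF) model schedules generators over $T\ge2$ periods that are linked by ramp limits. In the abstract form used by Kim and Anitescu [1], it reads

$$
\begin{aligned}
\underset{x,s}{\text{minimize}}\quad & \sum_{t=1}^T f(x_t),\\
\text{subject to}\quad & h(x_t)=d_t,\quad c(x_t)\le 0,\quad l_t\le x_t\le u_t, && 1\le t\le T,\\
& E^{\top}(x_{t+1}-x_t)=s_t,\quad l^s\le s_t\le u^s, && 1\le t<T.
\end{aligned}
\tag{1}
$$

Here $h$ describes power balance, $c$ the line limits, and $d_t$ the load. The matrix $E^\top$ selects the real power outputs $x_{t,g}$ of the generators $g$. The parameter $p=(l_t,u_t,d_t)_{t=1}^T$ collects the bounds and loads.

In real-time operation the horizon advances one period at a time. The scheme of [1] shifts the last computed point, appends a period, and solves one QP approximately. The main theorem of [1] says that, along strongly regular solutions and for small parameter changes, the error stays of second order in those changes. It consists of a one-step stability statement [1, Proposition 4] and its recursive application. The recursion uses two further propositions, on the regularity of the shifted solution and on distances under the shift.

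The one-step statement descends from Zavala and Anitescu [3], who build on Robinson [2]. The closest proofs we know treat the exact solution and the QP solution by separate results. Tran Dinh, Savorgnan, and Diehl [4, Section 3], who also allow inexact Jacobians, invoke Robinson's implicit function theorem, prove that regularity survives a change of Jacobian, and then derive an error recursion. The brief argument of [5, Lemma 1] takes Lipschitz continuity of the solution path and local convergence of the solver as inputs. For Newton's method these are the theorems of Robinson and Josephy [6], [7]. Related tracking results appear in [8]–[10]. In particular, [10, Section 6.6] includes a horizon shift and notes that a first-order accurate start gives a second-order error.

We replace these separate steps by one estimate on one ball (Proposition 2). Its proof needs only Taylor's formula and the contraction principle. No implicit function theorem, perturbation theorem for regularity, or Newton convergence theorem is invoked. The one-step theorem of [1] follows by substitution, with one hypothesis removed (Proposition 3). The moving-horizon bound follows without either auxiliary proposition of [1] (Proposition 4). The tools are classical, and our contribution is the shorter route.

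Section II describes the warm-start, Section III proves the tracking bounds, and Section IV concludes. The Appendix, which the tracking proof does not use, treats the regularity criterion of [1] for shifted points.

## II. Warm-start

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $B(y,a)$ is a closed ball. Near the points considered, $f,h,c$ have Lipschitz second derivatives. The physical bounds satisfy $l^x<u^x$, and $l^s<0<u^s$. A *horizon problem* is an instance of (1) whose bounds are the physical ones for $t\ge2$ and lie within them for $t=1$.

The Karush-Kuhn-Tucker (KKT) conditions of (1) are feasibility, nonnegativity and complementarity of the inequality multipliers $\mu,z,\zeta$, and

$$
\begin{aligned}
\nabla f(x_t)+\nabla h(x_t)\lambda_t+\nabla c(x_t)\mu_t+E(\omega_{t-1}-\omega_t)-z^l_t+z^u_t&=0, && 1\le t\le T,\\
\omega_t&=\zeta^u_t-\zeta^l_t, && 1\le t<T,
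\end{aligned}
\tag{2}
$$

with $\omega_0=\omega_T=0$. The multipliers $z$ and $\zeta$ belong to the bounds on $x$ and $s$. With all primal and dual variables collected in $y$, these conditions form the generalized equation

$$
0\in F(p,y)+\mathcal N_K(y). \tag{3}
$$

Here $F$ stacks the gradient of the Lagrangian and the negatives of the constraint functions. The set $K$ imposes the signs of the multipliers, and $\mathcal N_K$ is its normal cone.

### A. Shifting a solution

For a dispatch $x$, let $l(x)$ and $u(x)$ be the physical bounds with their generator entries replaced by

$$
l_g(x)=\max(l^x_g,\,x_g+l^s_g),\qquad u_g(x)=\min(u^x_g,\,x_g+u^s_g). \tag{4}
$$

Both maps are 1-Lipschitz. When the horizon advances, the new problem has loads $d_2,\dots,d_{T+1}$ and first-period bounds $l(x_1),u(x_1)$. We allow $x_1$ to come from either the exact or the computed solution.

Let $y$ be a KKT point of a horizon problem. For $2\le j\le T$, form its *tail from $j$* as follows. Delete the periods before $j$ and the ramps leaving them, give period $j$ the bounds $l(x_{j-1}),u(x_{j-1})$, and add $E\zeta^l_{j-1}$ to $z^l_j$ and $E\zeta^u_{j-1}$ to $z^u_j$. At a KKT point this agrees with the update rules (5) and (6) of [1].

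The *shifted pair* $(\tilde p,\tilde y)$ is the tail from 2 followed by one more period, each piece carrying its own loads and bounds. The two methods of [1] differ in that period.

- *Duplication* appends the tail from $T$.
- *Single period OPF (SPOPF)* appends a KKT point of the one-period problem with load $d_{T+1}$ and bounds $l(x_T),u(x_T)$.

The ramp joining the two pieces has zero multipliers, and its value $s$ is determined by the ramp equation. The following observation is from [1].

**Proposition 1.** *The point $\tilde y$ solves (3) with parameter $\tilde p$.*

*Proof.* In a tail, the deleted term $E\omega_{j-1}=E\zeta^u_{j-1}-E\zeta^l_{j-1}$ reappears in $z^u_j-z^l_j$, so (2) holds. Each new bound is the tighter of two bounds that $x_j$ satisfies. If its multiplier is positive, one of those two is active, and hence so is the new bound. Thus tails are KKT points. The joining ramp is feasible, because $s=0$ for duplication and by (4) for SPOPF. Its zero multipliers leave (2) unchanged. ∎

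### B. The part of the warm-start that enters the QP

Let $J(p,y)$ be the Jacobian of $F$ in $y$. Given a reference point $\bar y_0$ and a reference parameter $p_0$, a truncated QP solve at parameter $p$ returns a solution of

$$
r_\epsilon\in F(p,\bar y_0)+J(p_0,\bar y_0)(y-\bar y_0)+\mathcal N_K(y), \tag{5}
$$

where $r_\epsilon$ is the truncation residual. Put $w=(x,\lambda,\mu)$. For problem (1),

$$
F(p,y)=G(w)+Ay+Dp \tag{6}
$$

with constant matrices $A$ and $D$. Each row of $F$ contains at most one parameter, with coefficient $\pm1$, so $\|D\|=1$.

Linearization reproduces the linear terms of (6) exactly. Therefore *equation (5) does not depend on $p_0$, and it depends on $\bar y_0$ only through its $w$-part.* This familiar property of sequential QP methods lets us ignore how a warm-start sets $s,\omega,z,\zeta$.

The $w$-part of the warm-start copies periods $2,\dots,T$ of the computed point. Its last period is a second copy of period $T$ for duplication. For SPOPF it solves the one-period problem whose bounds are formed from the computed $x_T$.

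## III. Approximate Methods

Sections III-A and III-B apply to any equation (3) with the smoothness stated below. The structure (6) is used only in Section III-C.

### A. Strong regularity and two fixed-point maps

Let $y_0$ solve (3) at $p_0$. Put $J_0=J(p_0,y_0)$ and

$$
\Gamma(y)=F(p_0,y_0)+J_0(y-y_0)+\mathcal N_K(y).
$$

The pair $(p_0,y_0)$ is *strongly regular* [2] if there are neighborhoods $U$ of $0$ and $V$ of $y_0$ such that $\psi(\cdot)=\Gamma^{-1}(\cdot)\cap V$ is single-valued and Lipschitz on $U$. Let $L>0$ be a Lipschitz constant, called $L_\psi$ in [1]. Note that $\psi(0)=y_0$.

Write $\Delta p=p-p_0$. We assume that, near $(p_0,y_0)$,

$$
\begin{aligned}
\|J(p,y)-J(p_0,y')\|&\le M(\|\Delta p\|+\|y-y'\|),\\
\|F(p,y_0)-F(p_0,y_0)\|&\le N\|\Delta p\|.
\end{aligned}
\tag{7}
$$

For problem (1) this holds with $N=1$. With $\bar J=J(p_0,\bar y_0)$, define

$$
\begin{aligned}
r(y)&=F(p_0,y_0)+J_0(y-y_0)-F(p,y),\\
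\bar r(y)&=F(p_0,y_0)+J_0(y-y_0)-F(p,\bar y_0)-\bar J(y-\bar y_0)+r_\epsilon .
\end{aligned}
\tag{8}
$$

Then (3) says $r(y)\in\Gamma(y)$, and (5) says $\bar r(y)\in\Gamma(y)$.

By continuity we can choose $R>0$ so small that:

- $W=B(y_0,R)\subset V$ and $2LMR<1$;
- (7) holds and $r(y),\bar r(y)\in U$ whenever $y,y',\bar y_0\in W$ and $\|\Delta p\|,\|r_\epsilon\|\le R$.

We then call $(p_0,y_0)$ *regular with constants $(L,M,N,R)$*. Every strongly regular pair of (1) has such constants.

For data in these ranges, the solutions of (3) and (5) in $W$ are exactly the fixed points of $\psi\circ r$ and $\psi\circ\bar r$. The Jacobians of $r$ and $\bar r$ are $J_0-J(p,y)$ and $J_0-\bar J$, which have norm at most $2MR$. So both compositions are Lipschitz on $W$ with constant $2LMR<1$.

### B. One step of the tracking scheme

Robinson used the map $\psi\circ r$ to construct the exact solution, and he compared that solution with the predictor $\psi(r(y_0))$ [2, Theorems 2.1 and 2.3]. We use his predictor as a common center for both maps.

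Fix $\sigma>LN$ and $\gamma\ge0$, and put

$$
C=L\bigl(\gamma+2M\sigma(\sigma+1)\bigr).
$$

Every sufficiently small $\eta>0$ satisfies

$$
\max(\eta,\ \sigma\eta,\ \gamma\eta^2)\le R,\qquad C\eta\le\sigma-LN. \tag{9}
$$

Write $\tau(a)=Ma(\eta+a/2)$, so that $\tau(a+a')=\tau(a)+\tau(a')+Maa'$.

**Proposition 2.** *Let $(p_0,y_0)$ be regular with constants $(L,M,N,R)$, and let $\eta$ satisfy (9). Suppose that*

$$
\|\Delta p\|\le\eta,\qquad \|r_\epsilon\|\le\gamma\eta^2,\qquad \|\bar y_0-y_0\|\le e\le\sigma\eta .
$$

*Then (3) and (5) each have exactly one solution in $W$, denoted $y(p)$ and $y_p$. Both lie in $B(y_0,\sigma\eta)$, and*

$$
\|y_p-y(p)\|\le L\bigl(\tau(\sigma\eta+e)+\|r_\epsilon\|\bigr)\le C\eta^2 . \tag{10}
$$

*Proof.* For $v,v'\in W$, let

$$
\mathcal E(v,v')=F(p,v')-F(p,v)-J(p_0,v)(v'-v).
$$

Integrating (7) along the segment gives $\|\mathcal E(v,v')\|\le\tau(\|v'-v\|)$. With $b=r(y_0)=F(p_0,y_0)-F(p,y_0)$, the definitions (8) become

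$$
\begin{aligned}
r(y)&=b-\mathcal E(y_0,y),\\
\bar r(y)&=b+\mathcal E(\bar y_0,y_0)+(J_0-\bar J)(y-y_0)+r_\epsilon .
\end{aligned}
\tag{11}
$$

Hence $\psi\circ r$ and $\psi\circ\bar r$ send $B(y_0,\sigma\eta)$ into balls with the same center $\psi(b)$ and with radii

$$
L\tau(\sigma\eta)\qquad\text{and}\qquad L\bigl(\tau(e)+Me\sigma\eta+\|r_\epsilon\|\bigr).
$$

These radii add up to the middle term of (10), which is at most $L(\tau(2\sigma\eta)+\gamma\eta^2)=C\eta^2$.

Since $\|\psi(b)-y_0\|\le LN\eta$ and $LN\eta+C\eta^2\le\sigma\eta$, both small balls lie inside $B(y_0,\sigma\eta)$. By the contraction principle, each map has a fixed point in its small ball, and it has no other in $W$. The two fixed points are at most the sum of the radii apart. ∎

We now deduce the one-step theorem [1, Proposition 4]. Its three constants are specified only in an online appendix to [1], which we have not seen. We use

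$$
\alpha_1=ML(\sigma+1),\qquad \alpha_2=M\sigma\bigl(1+\tfrac{\sigma}{2}\bigr),\qquad \alpha_3=1-\tfrac32ML^2\delta_r . \tag{12}
$$

As we recall them, these are the constants of [3, Theorem 4.2], with $\sigma$ as the Lipschitz constant of the solution path. The proof does not rely on this attribution.

**Proposition 3.** *Let $(p_0,y_0)$ be regular with constants $(L,M,N,R)$, and let $\eta=\|\Delta p\|$ satisfy (9). Suppose that $0<\delta_r\le\gamma\|\Delta p\|^2$, that $\|r_\epsilon\|\le\delta_\epsilon$, and that for some $\kappa>0$*

$$
\alpha_1\|\Delta p\|\delta_r\le\kappa\|\Delta p\|^2,\qquad
(\alpha_2+\kappa)\|\Delta p\|^2+\delta_\epsilon\le\alpha_3\delta_r . \tag{13}
$$

*If $\|\bar y_0-y_0\|\le L\delta_r$, then (3) and (5) have unique solutions $y(p)$ and $y_p$ in $W$, and $\|y_p-y(p)\|\le L\delta_r$.*

*Proof.* Put $e=L\delta_r$, so that $e\le C\eta^2\le\sigma\eta$. Expanding $\tau$ and using (13) gives

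$$
\tau(\sigma\eta+e)+\delta_\epsilon=\alpha_2\eta^2+\alpha_1\eta\delta_r+\tfrac12Me^2+\delta_\epsilon\le\delta_r-Me^2 . \tag{14}
$$

In particular $\|r_\epsilon\|\le\delta_r\le\gamma\eta^2$. Now apply (10). ∎

The statement in [1] also assumes a bound on the residual of $\bar y_0$, which we did not need. Conditions (13) serve only to express the answer as $L\delta_r$, since the second-order bound (10) holds without them.

*Remark.* The restrictions (9) and $\sigma>LN$ are needed only to produce the two solutions. Suppose instead that fixed points $y(p)$ of $\psi\circ r$ and $y_p$ of $\psi\circ\bar r$ are given, that $\sigma$ is any number with $\|y(p)-y_0\|\le\sigma\eta$, and that (7) holds on a convex set containing $y_0,\bar y_0,y(p)$. Keep the other hypotheses of Proposition 3, and put $\rho=\|y_p-y(p)\|$. Subtracting the identities (11) and using $\|y_p-y_0\|\le\sigma\eta+\rho$ and (14), we get

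$$
\rho\le(1-LMe)\,e+LMe\,\rho .
$$

By (13), $\alpha_3\ge0$, so $LMe\le\frac23$. Thus $\rho\le e$ in this reading of the theorem too.

### C. Tracking over a moving horizon

For $k\ge1$, let $p_k$ be the parameter of the $k$th horizon problem, $y_k$ the exact solution being tracked, and $\bar y_k$ the computed point. Let $(\tilde p_k,\tilde y_k)$ be the shift of $(p_k,y_k)$. The scheme obtains $\bar y_{k+1}$ from (5), with $p=p_{k+1}$ and with the warm-start built from $\bar y_k$ as reference point.

Let $\Delta_k$ be the norm of the last-period part of $p_{k+1}-\tilde p_k$. This is the parameter change of [1]. It measures the gap between the physical and the tightened generator bounds and, for duplication, also the change of load.

Fix $L,M,R,\gamma$, take $N=1$ and $\sigma=2L+2$, and let $\eta$ satisfy (9) and $C\eta\le1$. We assume the following for every $k$.

- **(A1)** $\Delta_k\le\eta$, and the truncation residual has norm at most $\gamma\eta^2$.
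- **(A2)** $\|y_{k+1}-\tilde y_k\|\le R$, and at least one of the pairs $(p_{k+1},y_{k+1})$ and $(\tilde p_k,\tilde y_k)$ is regular with constants $(L,M,1,R)$. Call that pair $(p_*,y_*)$.
- **(A3)** For SPOPF only: the one-period solution appended in $\tilde y_k$ is regular, with the same constants, for the one-period problem.

The distance condition in (A2) says that the tracked solutions stay on one branch. The solvers are local: the scheme takes the solution of (5) within $R$ of $y_*$ and, for SPOPF, the one-period solution within $R$ of the one in (A3). Assumption (A3) is our formulation, since [1] prints no statement for SPOPF.

**Proposition 4.** *Assume (A1)–(A3) and $\|\bar y_1-y_1\|\le\eta$. Then, for either warm-start method and any $T\ge2$, these local solutions exist and are unique at every step, and*

$$
\|\bar y_k-y_k\|\le C\eta^2\qquad\text{for all }k\ge2 .
$$

*Proof.* Condition (9) also holds with $L+1$ in place of $\sigma$. So Proposition 2, with $\bar y_0=y_0$ and $r_\epsilon=0$, gives the following.

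(∗) If the parameter of a regular pair moves by at most $\eta$, there is exactly one solution within $R$ of the old one, and it is within $(L+1)\eta$.

Suppose that $\|\bar y_k-y_k\|\le\eta$. Outside the last period, $p_{k+1}$ and $\tilde p_k$ can differ only in the first-period bounds, and by (4) these differ by at most $\eta$. Hence $\|p_{k+1}-\tilde p_k\|\le\eta$. Proposition 1, (A2), and (∗) give $\|\tilde y_k-y_*\|\le(L+1)\eta$.

Next compare the $w$-part of the warm-start with that of $\tilde y_k$. Copied entries differ by at most $\eta$. Entries supplied by SPOPF differ by at most $(L+1)\eta$, by (4), (A3), and (∗). By Section II-B, we may replace all other entries of the warm-start by those of $\tilde y_k$ without changing (5). The resulting reference point is within $2(L+1)\eta=\sigma\eta$ of $y_*$.

Apply Proposition 2 at $(p_*,y_*)$ with $p=p_{k+1}$. By (A2), its solution $y(p)$ is $y_{k+1}$. Thus $\|\bar y_{k+1}-y_{k+1}\|\le C\eta^2\le\eta$, and the induction continues. ∎

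Regularity of the tracked solutions is therefore enough, and nothing has to be proved about regularity under the shift.

The setting of [1] is the other case of (A2), in which the shifted pair is regular. There (∗) also shows that the branch has exactly one continuation $y_{k+1}$. Moreover, for duplication the modified reference point is within $\|\bar y_k-y_k\|$ of $\tilde y_k$. So the particular bound $L\delta_r$ of [1] passes from each horizon to the next whenever the other hypotheses of Proposition 3 hold at $(\tilde p_k,\tilde y_k)$.

## IV. Conclusion

The local second-order tracking theorem for strongly regular multiperiod ACOPFs reduces to the two identities (11). On a ball of first-order radius, the residuals of the exact problem and of the truncated QP equal the same constant up to second order. This produces both solutions and bounds their distance. The warm-start only has to land in that ball, and only in the variables that enter the QP, so one induction covers both warm-start methods. The error constant does not grow with the number of horizons, although the regularity constants on which it depends may vary with $T$.

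## Appendix: Regularity of the Shifted Pair

For completeness we prove the criterion of [1, Proposition 2] for strong regularity of the shifted pair. We use the following published result, as [1] does.

At a KKT point of a program with $C^2$ data, call a direction *admissible* if it is orthogonal to the gradients of the equality constraints and of the inequality constraints with positive multipliers. The strong second-order sufficient condition (SSOSC) says that the Hessian of the Lagrangian is positive definite on admissible directions. The linear independence constraint qualification (LICQ) says that the gradients of the equality and active inequality constraints are independent. Together they imply strong regularity [2, Theorem 4.1].

Call the entries of $x_t$ other than the real power outputs *network variables*.

**Proposition 5.** *Let $y$ be a KKT point of a horizon problem that satisfies SSOSC, and let $(\tilde p,\tilde y)$ be its shift by duplication. Suppose that, at $\tilde y$:*

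*(i) in each period, the gradients with respect to the network variables of the components of $h$, the active components of $c$, and the active bounds on network variables are linearly independent;*

*(ii) there is no pair $(t,g)$ for which both $\tilde s_{t,g}$ and $\tilde x_{t+1,g}$ are at a bound.*

*Then $(\tilde p,\tilde y)$ is strongly regular.*

*Proof.* We first show that every tail inherits SSOSC. An admissible direction is determined by its $x$-part $\xi$. Extend one for the tail from $j$ by setting $\xi_t=0$ for $t<j$. If $\zeta^l_{j-1,g}$ or $\zeta^u_{j-1,g}$ is positive, then so is the corresponding new bound multiplier. This forces $\xi_{j,g}=0$, so that ramp does not move. All positive multipliers retained in the tail stay positive. The extension is therefore admissible at $y$, and it gives the same value of the Hessian form.

An admissible direction at $\tilde y$ restricts to admissible directions of the tails from $2$ and from $T$, and the Hessian form is the sum of their two forms. Hence SSOSC holds at $\tilde y$.

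For LICQ, take a vanishing linear combination of the active gradients. Its network components show that the constraints listed in (i) have zero coefficients. Fix $g$, let $a_t$ be the coefficient of the $t$th ramp equation, and put $a_T=0$. If $\tilde s_{t,g}$ is not at a bound, its component gives $a_t=0$. Otherwise $\tilde x_{t+1,g}$ is not at a bound, and its component gives $a_t=a_{t+1}$. By downward induction, all $a_t$ vanish.

Only bounds remain. They concern distinct variables, because the intervals (4) have positive length when $l^x\le x\le u^x$. So their coefficients vanish too. ∎

Condition (i) in [1] does not mention the active bounds on network variables. It must be read as including them, as the following example shows. Take $T=2$ and $x_t=(P_t,v_t)\in[0,10]^2$, with real power output $P_t$. Let $f=P^2/2$, $h=P-v$, $|s_1|\le1$, and $(d_1,d_2)=(0,2)$, with no constraint $c$. The solution $x_1=(1,1)$, $x_2=(2,0)$ satisfies LICQ and SSOSC. Its shift satisfies (ii), and $\partial h/\partial v\ne0$. However, the shifted first period has the three active constraints $P-v=2$, $P\le2$, and $v\ge0$. Their multipliers fill a ray, so the shifted pair is not strongly regular.
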